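# Gaussian Averaging in Continuous Mean Field Games: When Deep Fictitious Play Cycles and When It Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious Play (FP) underlies many deep learning solvers for mean field games (MFGs). To handle continuous actions, the recent DEDA-FP algorithm stores the average of past best responses in a Gaussian policy network and computes the next mean field from that network. We ask whether this step is harmless when the network can represent the equilibrium and every other operation is exact. It is not. We construct a monotone potential game with a unique, deterministic equilibrium in which the iteration cycles forever from every initial mean field outside a hyperplane. With purely local congestion, we rule out every polynomial rate. We then give two remedies. For discretized diffusions with time step $h$, the unmodified iteration has exploitability $O(k^{-1+C\sqrt h})$ after $k$ rounds. For any time step, training the density model on the replay buffer restores convergence of the Gaussian policy.

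## 1 Introduction

Mean field games (Lasry and Lions, 2007; Huang et al., 2006) describe large populations in which each agent reacts to the distribution of the others. FP (Brown, 1951) solves them by repeatedly responding to the average of past behavior. When best responses are neural networks, this average has to be learned as well.

DEDA-FP (Magnino et al., 2025) does so for continuous states and actions. It places samples of the best responses in a buffer and fits a policy by Gaussian maximum likelihood. It then trains a normalizing flow on trajectories of the fitted policy. However large the network and the buffer, this fit keeps only two moments of the action at each state.

There is a natural argument that the loss is harmless. With quadratic action costs and state distributions that have densities, best responses are deterministic. If they converge, the buffer concentrates on one action at each state, and the Gaussian fit becomes exact. This argument assumes convergence, so it leaves a question open. **Can the Gaussian fit alone prevent FP from finding an equilibrium that it represents exactly?**

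> **Contributions.** We study DEDA-FP with exact best responses, unlimited data and an exact density model.
>
> - The iteration can **cycle from every initialization outside a hyperplane**, in a one-dimensional monotone potential game (Theorem 1).
> - With **local congestion**, no polynomial convergence rate can be guaranteed (Theorem 2).
> - For **small time steps**, the iteration converges at nearly the rate $1/k$, for monotone couplings of any strength (Theorem 3).
> - Fitting the density model to the **buffer** makes the Gaussian policy converge for every time step, including in both counterexamples (Theorem 4).

### 1.1 Related Work

With **exact averaging**, FP converges in broad classes of potential or monotone MFGs (Cardaliaguet and Hadikhanloo, 2017; Hadikhanloo and Silva, 2019; Perrin et al., 2020). Lavigne and Pfeiffer (2023) and Yu et al. (2024) derive rates from the stability of best responses, and our Lemma 5 follows their method. Meynard (2026) averages open-loop controls instead, and proves convergence for potential games with costs convex in state and action.

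**Learned averages** were used with finite actions by Heinrich and Silver (2016) and Laurière et al. (2022). In that setting a softmax output can approximate any mixture. Leslie and Collins (2006), Elie et al. (2020) and Magnino et al. (2025) analyze inexact FP with the errors treated as given. The Gaussian error is produced by the iteration itself, so these results do not decide whether it vanishes (Table 1).

**Cycling** of FP goes back to Shapley (1964), and our cycle is a Shapley polygon of rock–paper–scissors type (Gaunersdorfer and Hofbauer, 1995). Cycles also occur in learning with a misspecified model (Nyarko, 1991; Esponda et al., 2021). In our example the game is monotone and potential, and the fitted model is correct at the equilibrium.

| Work | Average policy | Fitting error | Conclusion |
|---|---|---|---|
| Lavigne and Pfeiffer; Yu et al. | exact | none | rates |
| Magnino et al. | Gaussian | input to the bound | error propagation |
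| **This paper** | Gaussian | derived from the iteration | cycling, lower bounds, rates |

*Table 1: Treatment of the average policy in analyses of FP.*

## 2 Continuous MFGs with additive noise

**Notations.** States and actions lie in $\mathbb R^d$, and the horizon is $T$. Let $\rho$ be the density of $\mathcal N(0,\sigma^2I)$, with $\sigma>0$. A *belief* is a sequence $\mu=(\mu_1,\dots,\mu_T)$ of probability densities bounded by $\|\rho\|_\infty$. We write $\langle f,\mu\rangle=\sum_{t=1}^T\int f_t\mu_t$.

**Dynamics.** The initial state has law $\mu_0$, and $x_{t+1}=x_t+a_t+\epsilon_t$ with independent $\epsilon_t\sim\rho$. We say that the agent *aims at* $x_t+a_t$.

**Policies.** A policy $\pi(\cdot\,|t,x)$ generates a mean field $\mu^\pi$, which is a belief. We identify policies that agree almost surely.

**Rewards.** Given $h>0$, functions $V_t$ and couplings $f_t$, the total reward is
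$$
J(\pi,\mu)=-\mathbb E_\pi\sum_{t=0}^{T-1}\Big[\frac{|a_t|^2}{2h}+V_t(x_t+a_t)+f_{t+1}(x_{t+1},\mu_{t+1})\Big].
$$
The game is *potential* if each $f_t(\cdot,\mu_t)$ is the derivative of a function of $\mu_t$.

**Nash equilibrium.** Let $\mathrm{BR}(\mu)$ be a deterministic best response given by dynamic programming. The *regret* and the *exploitability* are
$$
\mathcal R(\pi,\mu)=J(\mathrm{BR}(\mu),\mu)-J(\pi,\mu),\qquad \mathcal E(\pi)=\mathcal R(\pi,\mu^\pi).
$$
An equilibrium is a policy $\pi^*$ with $\mathcal E(\pi^*)=0$. Its mean field is denoted by $\mu^*$.

## 3 Fictitious Play with a Gaussian average policy

After $k$ rounds, the buffer holds the average of the state-action laws of the best responses $b_1,\dots,b_k$. The conditional law of the action given $(t,x)$ is the **exact average policy** $\bar\pi_k$. It reproduces these averaged laws, so $\mu^{\bar\pi_k}=\frac1k\sum_i\mu^{b_i}$.

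Maximizing the Gaussian likelihood over all mean and variance functions gives the **Gaussian average policy** $\hat\pi_k$. At each $(t,x)$ it has the mean and covariance of $\bar\pi_k$, with zero variance allowed. Our results also hold if only the diagonal of the covariance is kept.

Both algorithms below start from a belief $G_0$ and set $b_{k+1}=\mathrm{BR}(G_k)$.

**Algo. 1: Gaussian FP.** Set $G_k=\mu^{\hat\pi_k}$ and return $\hat\pi_k$. This is DEDA-FP with every error removed except the Gaussian form of the policy.

**Algo. 2: Density from the buffer.** Set $G_k=\mu^{\bar\pi_k}$ and return $\hat\pi_k$. The density model is now trained on the states already stored in the buffer, in the spirit of the experiments of Elie et al. (2020). Here we also allow $b_i$ to have weight proportional to $i^n$, for an integer $n\ge0$.

## 4 On the convergence of Gaussian FP

We use two assumptions. They allow the local couplings $\mu(x)$ and $\log(\mu(x)+\epsilon)$.

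**Assumption 1 (Regularity).** The law $\mu_0$ has a finite first moment and a density of bounded variation. Each $V_t$ is Lipschitz and each $f_t$ is bounded. For all beliefs,
$$
\sum_t\|f_t(\cdot,\mu_t)-f_t(\cdot,\mu'_t)\|_\infty\le L\|\mu-\mu'\|, \tag{1}
$$
where $\|\mu\|=\max_t(\|\mu_t\|_1+\|\mu_t\|_\infty)$.

**Assumption 2 (Monotonicity).** For all beliefs, $\langle f(\mu)-f(\mu'),\mu-\mu'\rangle\ge0$.

**Theorem 1 (Cycling).** *For every $\sigma>0$ there are $c>0$ and a potential game with $d=T=h=1$, satisfying Assumptions 1 and 2, with the following properties.*

1. *The equilibrium $\pi^*$ is unique and deterministic.*
2. *If $b_1\ne\pi^*$, the best responses of Algo. 1 pass through three policies in cyclic order forever, and*
$$
\liminf_k\mathcal E(\hat\pi_k)\ge c,\qquad \liminf_k\mathcal E(\bar\pi_k)\ge c.
$$
3. *The beliefs $G_0$ for which $b_1=\pi^*$ satisfy a nontrivial affine equation.*

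In this game, Algo. 1 succeeds only if its first best response is already the solution. A warm start does not help, and neither does returning the exact average at the end.

**Theorem 2 (No rate under local congestion).** *For all $\sigma>0$ and $\gamma\in(0,1]$ there is a potential game with $d=T=h=1$, satisfying Assumptions 1 and 2, whose coupling is $f(x,\mu)=\beta(x)\mu(x)$ with $\beta\ge0$ smooth. Its equilibrium $\pi^*$ is unique and deterministic. Whenever $b_1\neq\pi^*$, there is $c>0$ such that Algo. 1 satisfies $\mathcal E(\hat\pi_k)\ge ck^{-\gamma}$ for all $k$.*

The next result covers Euler schemes for controlled diffusions, where the running coupling has size $h$ at each step.

**Theorem 3 (Small time steps).** *Let Assumptions 1 and 2 hold, with (1) valid for the smaller norm $\max_t\|\mu_t\|_1$. Suppose that*
$$
V_t=0,\qquad \sigma^2=\sigma_0^2h,\qquad Th\le\tau,\qquad \sum_t\sup_\mu\operatorname{Lip}f_t(\cdot,\mu_t)\le\ell.
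$$
*There are $h_0,C>0$, depending only on $\sigma_0,\tau,\ell,L$, such that for $h\le h_0$ and every $G_0$, Algo. 1 satisfies*
$$
\mathcal E(\hat\pi_k)\le Ck^{-1+C\sqrt h}.
$$

For a fixed small $h$, the exploitability therefore tends to zero, with no residual bias. The constants have no further dependence on the dimension.

**Theorem 4 (Density from the buffer).** *Under Assumptions 1 and 2, Algo. 2 with weights $i^n$ satisfies, for every $G_0$,*
$$
\mathcal E(\bar\pi_k)\le Ck^{-(n+1)},\qquad \mathcal E(\hat\pi_k)\le Ck^{-(n+1)/4},
$$
*where $C$ depends only on the game and on $n$.*

The first bound is the counterpart of known rates for exact FP. The second shows that a Gaussian policy is a valid output, provided that it is not used to form the next belief. Proofs are in Appendices A to D.

## 5 Examples

In both examples $d=T=h=1$. Agent $u$ starts at $x_0=-u$, with $u$ uniform on $[0,1]$. The function $V$ has steep wells at a finite set $\mathcal D$ of *doors*, so that every best response aims at a door (Lemma 1).

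### 5.1 Two doors and a bottleneck

**Environment:** We take $\mathcal D=\{0,1\}$ and $f(x,\mu)=\beta(x)\mu(x)$, with $\beta$ concentrated just left of $1/2$. At equilibrium, the agents $u<1/2$ use door 1 and the others use door 0.

**Discussion:** Each best response is a threshold in $u$. If past thresholds spread over an interval of length $\delta$, the agents in that interval have used both doors. The Gaussian fit sends many of them into the bottleneck. The resulting error has order $\delta$, the same order as the restoring effect of congestion. It pushes the next threshold away from the previous ones and so renews the disagreement. This is the mechanism behind Theorem 2.

### 5.2 Case study: three doors

**Environment:** We take $\mathcal D=\{0,1,2\}$ and
$$
f(x,\mu)=\sum_{i=0}^2F_i(x)\int F_i\,\mu,
$$
which derives from the convex potential $\frac12\sum_i(\int F_i\mu)^2$. The $F_i$ are trigonometric polynomials whose smoothings $\varphi_i=\rho*F_i$ satisfy $\varphi_i(j)=\mathbf 1_{i=j}$ on $\mathcal D$.

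**Discussion:** As long as everybody aims at a door, this is an ordinary congestion game with three resources. Exact FP sees only that game. The Gaussian fit also places mass between the doors, where the $\varphi_i$ encode rock–paper–scissors. Any disagreement near the equilibrium grows until this second game takes over. Its cycle then keeps the buffer mixed forever.

The example satisfies both Lipschitz assumptions of Magnino et al. (2025), with zero best response error and zero distribution error. It does not contradict their bound, because the average policy error does not vanish.

## 6 Conclusion and Limitations

**Conclusions.** A policy class that contains the equilibrium can still make FP fail, because it must also represent the mixtures met along the way. Gaussian averaging is safe for finely discretized diffusions. In general, training the density model on the buffer removes the harmful feedback and requires no additional samples.

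**Limitations and future work.** The counterexamples use kinked wells and large constants. We do not claim that the published benchmarks fail. As in the analysis of Magnino et al., our average contains only best responses, whereas their pseudocode also stores samples of the initial random policy. We do not know whether local congestion alone can cause permanent cycling, or whether the exponents in Theorems 3 and 4 are sharp.

## A Games with doors

We work in the setting of Section 5, with $f$ bounded and monotone. Cost means negative reward.

**Lemma 1.** *For any prescribed values on $\mathcal D$, there is a Lipschitz $V$ with the following property. For every agent and belief, aiming at $y$ costs at least $\operatorname{dist}(y,\mathcal D)$ more than aiming at a nearest door.*

*Proof.* Against $G$, the cost is $\frac12(y+u)^2+V(y)+(\rho*f(\cdot,G))(y)$. By convexity, the first term is at least its value at door $j$ minus $3|y-j|$. The last term is Lipschitz uniformly in $G$. Take a Lipschitz interpolation of the prescribed values and add a large multiple of $\operatorname{dist}(y,\mathcal D)$. ∎

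If $\pi^*$ is an equilibrium, monotonicity gives
$$
\mathcal E(\pi)\ge J(\pi^*,\mu^\pi)-J(\pi,\mu^\pi)=\mathcal R(\pi,\mu^*)+\langle f(\mu^\pi)-f(\mu^*),\mu^\pi-\mu^*\rangle\ge\mathcal R(\pi,\mu^*). \tag{2}
$$
Up to a common term, the cost of door $j$ is affine in $u$ with slope $j$. Best responses are therefore unique for almost every $u$, and (2) shows that the equilibrium is unique. Moreover, the users of door 0 in round $k$ form an interval $(\theta_k,1]$.

Let $p_k(u)$ be the vector of frequencies with which agent $u$ has used the doors in rounds $1,\dots,k$. For a probability vector $p$ on $\mathcal D$, let $Z_p$ be the Gaussian with the same mean and variance. Under $\hat\pi_k$, agent $u$ aims at $Z_{p_k(u)}$. Define
$$
I(p)=\tfrac12(1-|p|^2),\qquad s_k=\int_0^1I(p_k(u))\,du,\qquad m_k=\int_0^1(1-p_{k,0}(u))\,du=\frac1k\sum_{i\le k}\theta_i .
$$
Since $2I(p)$ is the probability that two independent draws from $p$ differ,
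$$
\operatorname{Var}Z_p\ge I(p)\ge\tfrac12(1-\max_jp_j).
$$
Also $I(p)\le1/3$ and $s_k\le m_k$.

For the unit vector $e_j$ we have $I((1-\alpha)p+\alpha e_j)=(1-\alpha)^2I(p)+\alpha(1-\alpha)(1-p_j)$, and $1-p_j\ge|\mathbf 1_{j\ne0}-(1-p_0)|$. Put $\alpha=1/(k+1)$ and $d_k=\theta_{k+1}-m_k$. Integrating over $u$ gives
$$
m_{k+1}=m_k+\alpha d_k,\qquad s_{k+1}\ge(1-\alpha)^2s_k+\alpha(1-\alpha)|d_k|. \tag{3}
$$

## B Proof of Theorem 1

We first construct the coupling (Lemma 2). We then show that the iteration leaves the equilibrium (Lemma 3) and enters a permanent cycle (Lemma 4).

Doors are indexed modulo 3. Fix
$$
\eta=10^{-6},\qquad \Lambda=2/\eta,\qquad H=1000,\qquad (w_0,w_1,w_2)=(12,12,1),
$$
and set $(Bp)_j=10w_{j+1}p_{j+1}-w_{j-1}p_{j-1}$. For probability vectors $p$, we have $|Bp|_\infty\le120$ and
$$
(Bp)_0-(Bp)_1=12p_0+120p_1-11p_2\ge\tfrac12\quad\text{if }p_2\le\tfrac12, \tag{4}
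$$
$$
(Bp)_2-(Bp)_1=132p_0-12p_1-10p_2\ge144p_0-12. \tag{5}
$$

**Lemma 2.** *There are finite sums of sinusoids $\varphi=(\varphi_0,\varphi_1,\varphi_2)$, with $\varphi_i(j)=\mathbf 1_{i=j}$, such that $\psi(p)=(\mathbb E\varphi(Z_p)-p)/\Lambda$ satisfies:*

*(i) $\psi_0(p)-\psi_1(p)\ge I(p)$ whenever $p_2\le1/2$;*

*(ii) $|\psi(p)-\chi(p)Bp|_\infty\le\eta$ for some $\chi(p)\in[0,1]$, with $\chi(p)=1$ whenever $\max_jp_j\le1-\eta$.*

*Proof.* Let $Q_j(y)=\prod_{i\ne j}\frac{y-i}{j-i}$. These polynomials are quadratic, so $\mathbb EQ(Z_p)=p$. Put $\chi_n(y)=1-\cos^{2n}(\pi y)$, and consider first
$$
\varphi=Q+\Lambda\chi_nBQ,\qquad\text{so that}\qquad\psi(p)=\mathbb E[\chi_n(Z_p)\,BQ(Z_p)].
$$
By dominated convergence, $\psi(p)\to Bp$ as $n\to\infty$, uniformly on compact sets containing no vertex $e_j$. Moreover,
$$
|\psi(p)-\mathbb E\chi_n(Z_p)\,Bp|_\infty\le\mathbb E|BQ(Z_p)-Bp|_\infty .
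$$
The right side does not depend on $n$ and tends to zero at the vertices. Hence (ii) holds with $\eta/2$ as the error for large $n$.

For (i), let $l=(BQ)_0-(BQ)_1$, so that $l(0)=12$ and $l(1)=120$. For $j\in\{0,1\}$ and all real $y$,
$$
\chi_n(y)l(y)\ge\sin^2(\pi y)\,l^+(y)-l^-(y)=\pi^2l(j)(y-j)^2+O(|y-j|^3).
$$
As $p\to e_j$, the variance $v$ of $Z_p$ tends to zero and its mean is $j+O(v)$. Thus
$$
\psi_0-\psi_1\ge12\pi^2v-O(v^{3/2})\ge2I(p)
$$
on a neighborhood of $e_j$ that does not depend on $n$. On the rest of $\{p_2\le1/2\}$, use uniform convergence, (4) and $I\le1/3$. We obtain $\psi_0-\psi_1\ge\frac54I$ for large $n$. Fix such an $n$.

Finally, replace each factor $\frac{y-i}{j-i}$ by $\frac{\sin\varepsilon(y-i)}{\sin\varepsilon(j-i)}$. This changes $\varphi$ by a function $r$ that vanishes on $\mathcal D$. As $\varepsilon\to0$, both $r'$ and $r''$ tend to zero locally uniformly, with a common polynomial bound. The derivatives of $\mathbb Er(Z)$ with respect to the mean and variance of $Z$ are $\mathbb Er'(Z)$ and $\frac12\mathbb Er''(Z)$. So $p\mapsto\mathbb Er(Z_p)$ vanishes at the vertices and has Lipschitz constant $o(1)$. It is therefore $o(1)I(p)$, and (i) and (ii) hold for small $\varepsilon$. ∎

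**The game.** Multiplying the coefficient of frequency $\omega$ in $\varphi_i$ by $e^{\sigma^2\omega^2/2}$ gives $F_i$ with $\rho*F_i=\varphi_i$. Take $f$ as in Section 5.2. Let $P^*=(1-\eta,\eta,0)$, and apply Lemma 1 with
$$
V(j)=-j^2/2-j\eta-P^*_j+H\mathbf 1_{j=2}.
$$
Assumptions 1 and 2 hold. Up to a common term, door $j$ costs
$$
c_j(u)=j(u-\eta)+H\mathbf 1_{j=2}+\int F_jG-P_j^*
$$
against the belief $G$.

Let $\pi^*$ send the agents $u<\eta$ to door 1 and the others to door 0. Then $\int F_j\mu^*=P_j^*$, so $\pi^*$ is the equilibrium. The equality $b_1=\pi^*$ requires $c_0(\eta)=c_1(\eta)$, that is, $\int(F_0-F_1)G_0=1-2\eta$. This fails for $G_0=\rho$. Parts 1 and 3 follow.

For $k\ge1$, put $P_k=\int p_k(u)\,du$ and $z_k=\int\psi(p_k(u))\,du$. The costs in round $k+1$ are
$$
c_j(u)=j(u-\eta)+H\mathbf 1_{j=2}+P_{k,j}-P^*_j+\Lambda z_{k,j}. \tag{6}
$$

**Lemma 3.** *If $b_1\ne\pi^*$, there is $k_*\ge3$ such that:*

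- *door 2 is not used in rounds $2,\dots,k_*$;*
- *$P_{k_*,0}\ge1/6$;*
- *all agents outside a set of measure $10\eta$ satisfy $p_{k_*,0},\,p_{k_*,1}\ge1/10$.*

*Proof.* We study the process in which door 2 is closed after round 1. Step 4 shows that closing it changes nothing up to round $k_*$. By (6), $\theta_{k+1}$ is the projection onto $[0,1]$ of
$$
3\eta-2m_k+P_{k,2}+\Lambda(z_{k,0}-z_{k,1}). \tag{7}
$$

*Step 1: the second round.* Let $A=P_{1,2}\le\theta_1$. Since $z_1=0$, the threshold $\theta_2$ is the projection of $3\eta-2\theta_1+A$. Hence $\theta_2\le3\eta$ and $\min(\theta_1,\theta_2)\le\eta+A/2$.

The mass of agents who change door in round 2 is $4s_2$, so $4s_2\ge\max(A,|\theta_1-\theta_2|)$. It follows that
$$
m_k\le\eta+4s_k \tag{8}
$$
holds for $k=2$. If $s_2=0$, then $A=0$ and $\theta_1=\theta_2=\eta$, which means $b_1=\pi^*$. Thus $s_2>0$.

*Step 2: growth.* Suppose that (8) holds at some $k\ge2$. Since $p_{k,2}\le1/2$, Lemma 2(i) and (7) give
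$$
d_k\ge\min\{1-m_k,\ (\Lambda-12)s_k\}. \tag{9}
$$
If also $m_k\le1/6$, then $d_k\ge5s_k$, because $s_k\le m_k$. By (3) with $\alpha\le1/3$,
$$
s_{k+1}-s_k\ge-2\alpha s_k+\tfrac23\alpha d_k\ge\tfrac14\alpha d_k=\tfrac14(m_{k+1}-m_k).
$$
So (8) persists and $s_{k+1}\ge(1+\alpha)s_k$. This growth cannot continue forever. There is therefore a first $k_1\ge2$ with $m_{k_1}>1/6$. On $[2,k_1]$, inequality (8) holds and $s_k$ increases. Put $k_*=k_1+1$.

*Step 3: frequencies.* Let $k_0$ be the first $k\ge2$ with $s_k\ge\eta$. By (8), we have $k_0\le k_1$, and $m_k\le5\eta$ for $2\le k<k_0$. By (9), everybody uses door 1 in rounds $k_0+1,\dots,k_*$. If $k_1>k_0$, the inequality $m_{k_1-1}\le1/6$ gives $k_1-1\le1.2k_0$. In all cases $k_*\le2.2k_0$.

In the first $k_0$ rounds, all agents outside a set of measure $10\eta$ use door 0 at least $k_0/3$ times. The average number of uses is at least $0.49k_0$. For $k_0=2$, both claims follow from $\theta_2\le3\eta$. For $k_0\ge3$, they follow from $m_{k_0-1}\le5\eta$ and Markov's inequality. Consequently $P_{k_*,0}\ge1/6$, and these agents have $p_{k,0}\ge1/7$ for $k_0\le k\le k_*$.

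Every agent has $p_{k_*,1}\ge(k_*-k_0)/k_*$. This is at least $1/3$ if $k_0=2$. Otherwise
$$
k_1/6<k_1m_{k_1}\le5\eta k_1+k_*-k_0,
$$
which gives $k_*-k_0\ge k_1/7\ge k_*/10$.

*Step 4: door 2.* For each $2\le k\le k_1$, we have $p_{k,0}\ge1/7$ outside a set of measure $10\eta$. For $k<k_0$ this is again Markov's inequality. Lemma 2(ii) and (5) give $z_{k,2}-z_{k,1}\ge-122\eta$, which also holds for $k=1$. By (6),
$$
c_2(u)-c_1(u)\ge H-1-122\eta\Lambda>0.
$$
No agent wants door 2 in rounds $2,\dots,k_*$, so the two processes agree. ∎

Call the agents in the last item of Lemma 3 *regular*. Call round $k$ *mixed* if $\max_jp_{k,j}(u)\le1-\eta$ for every regular agent.

**Lemma 4.** *Every round $k\ge k_*$ is mixed. There are successive runs of rounds in which the whole population uses door $1,2,0,1,\dots$, without end.*

*Proof.* Introduce the weighted counts $n_j=w_jkP_{k,j}$, their sum $N$, and
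$$
U_j=10n_{j+1}-n_{j-1}=k(BP_k)_j .
$$
Each round adds between 1 and 12 to $N$. By Lemma 3, $N\ge25$ at round $k_*$.

If round $k$ is mixed, Lemma 2(ii) gives $|z_k-BP_k|_\infty\le\eta+121\cdot10\eta$. By (6), $|c_j(u)/\Lambda-(BP_k)_j|\le0.002$. Hence any door $j$ used in round $k+1$ satisfies
$$
U_j\le\min_iU_i+N/100. \tag{10}
$$
We argue by induction on the round, assuming that all rounds since $k_*$ have been mixed.

For a given door $j$, put $D^\pm=U_{j\pm1}-U_j$. Per unit added to $N$:

- use of door $j$ changes $(D^+,D^-)$ by $(-1,+10)$;
- use of door $j+1$ changes $(D^+,D^-)$ by $(-10,-11)$.

Say that the state is *ready for $j$* if $D^+\ge N$ and $D^->N/100$. By (4), (5) and Lemma 3, the state at $k_*$ is ready for door 1. Consider an *epoch* that starts ready for $j$, with $N=N_0\ge25$.

*The run.* By (10), everybody uses door $j$ until the first round with $D^+\le N/100$. Let $N_1$ be the value of $N$ at that round. Initially $N_0\le D^+\le11N_0$, so
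$$
0.98N_0\le N_1-N_0\le11N_0+12\le11.5N_0 .
$$
At that round, $N_1\ge49$ and $D^-\ge10(N_1-N_0)\ge4.9N_1$.

*The switch.* Continue until the first round with $D^+<-N/100$. While $D^->N/100$, only doors $j$ and $j+1$ are used, so $D^+$ falls by at least one per unit of $N$. The increase of $N$ is therefore at most
$$
\tfrac2{99}N_1+12\le0.27N_1 .
$$
Throughout this time $D^-\ge(4.9-11\cdot0.27)N_1\ge1.27N_1\ge N$, so door $j-1$ indeed stays unused. At the end, $U_j-U_{j+1}>N/100$ and $U_{j+2}-U_{j+1}=D^--D^+\ge N$. The state is ready for $j+1$, and the next epoch begins. During the whole epoch, $N\le16N_0$.

*Closing the induction.* In the first two epochs, $k\le16^2\cdot12k_*$. Each regular agent has used doors 0 and 1 at least $k_*/10$ times, so both frequencies exceed $\eta$.

In a later epoch, let $N'$ be the value of $N$ at the start of the epoch before the previous one. Then $k\le16^3N'$. The two preceding runs used different doors, and each lasted at least $0.98N'/12$ rounds. Again two frequencies exceed $\eta$. In both cases the current round is mixed. ∎

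By Lemma 4, each regular agent has $\operatorname{Var}Z_{p_k(u)}\ge\eta/2$ for $k\ge k_*$. By compactness, $\mathbb E\operatorname{dist}(Z_{p_k(u)},\mathcal D)$ is bounded below by a positive absolute constant. Lemma 1 gives the lower bound on $\mathcal E(\hat\pi_k)$.

Under $\bar\pi_k$, a regular agent with $u\ge1/2$ avoids door 0 with probability at least $\eta$. Doing so loses at least $1/2-\eta$ against $\mu^*$. Inequality (2) gives the lower bound on $\mathcal E(\bar\pi_k)$. This proves Theorem 1. ∎

## C Proof of Theorem 2

**The game.** Let $\mathcal D=\{0,1\}$ and $\Delta=\rho-\rho(\cdot-1)$. For $q\in[0,1]$, put $v=q(1-q)$ and
$$
r(q,x)=\mathcal N(x;q,\sigma^2+v)-(1-q)\rho(x)-q\rho(x-1).
$$
Since $(q-\frac12)^2=\frac14-v$, the density $\mathcal N(\frac12;q,\sigma^2+v)$ depends only on $v$. It equals $\rho(\frac12)$ at $v=0$. Its logarithmic derivative in $v$ is
$$
\frac{1/4-v}{2(\sigma^2+v)^2},
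$$
which is positive for $v<1/4$. The function $r$ is smooth and vanishes at $q=0$ and $q=1$. So $r(q,x)/v$ extends continuously to $q\in[0,1]$, and it is positive at $x=1/2$. Hence $r(q,x)\ge c_0v$ for some $c_0>0$, all $q$, and all $x$ near $1/2$.

Set $\Lambda=32/\gamma$. Choose a smooth $\beta\ge0$ supported in $(\frac12-\delta,\frac12)$, with $\int\beta\Delta^2=1$. On this interval $0<\Delta=O(\delta)$, so $c_0\int\beta\Delta\ge\Lambda$ for small $\delta$.

Let $\mu^*=\rho-\Delta/2$. By Lemma 1, choose $V$ so that door 1 costs $u-\frac12$ more than door 0 against $\mu^*$. The equilibrium then aims at $y^*(u)=\mathbf 1_{u<1/2}$. Assumptions 1 and 2 hold, and the potential is $\frac12\int\beta\mu^2$.

**The iteration.** Write $q_k=p_{k,1}$. Then
$$
G_k-\mu^*=-(m_k-\tfrac12)\Delta+\int_0^1r(q_k(u),\cdot)\,du .
$$
Against $G_k$, door 1 costs $u-\frac12-\int\beta\Delta(G_k-\mu^*)$ more than door 0. Therefore
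$$
\theta_{k+1}=\min\{1,\ 1-m_k+z_k\},\qquad z_k:=\iint\beta(x)\Delta(x)\,r(q_k(u),x)\,dx\,du\ge\Lambda s_k .
$$
Let $Y_k=|m_k-\frac12|+4s_k$. By (3) with $\alpha\le1/2$,
$$
Y_{k+1}\ge\max\{Y_k/4,\ Y_k+\alpha(|d_k|-8s_k)\}.
$$
We distinguish three cases.

- If $Y_k>1/6$, then $Y_{k+1}>1/24$.
- If $Y_k\le1/6$ and $\theta_{k+1}=1$, then $d_k\ge1/3\ge8s_k$, so $Y_{k+1}\ge Y_k$.
- If $\theta_{k+1}<1$, then $\Lambda s_k\le z_k\le|d_k|+2Y_k$. Hence $8s_k\le|d_k|+\gamma Y_k/2$, and $Y_{k+1}\ge(1-\gamma\alpha/2)Y_k\ge(1-\alpha)^{\gamma/2}Y_k$.

By induction, $Y_k\ge\min\{Y_1,1/24\}\,k^{-\gamma/2}$. Moreover $Y_1>0$ when $b_1\ne\pi^*$.

**Exploitability.** By Lemma 1, aiming at $y$ loses at least $|u-\frac12|\,|y-y^*(u)|$ against $\mu^*$. The function $|q_k-y^*|$ takes values in $[0,1]$. Its integral $X$ is at least $\max(|m_k-\frac12|,s_k)\ge Y_k/5$. By (2) and Jensen's inequality,
$$
\mathcal E(\hat\pi_k)\ge\int_0^1|u-\tfrac12|\,|q_k-y^*|\,du\ge\int_{-X/2}^{X/2}|u|\,du=\frac{X^2}4\ge\frac{Y_k^2}{100}.
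$$
This proves Theorem 2. ∎

## D Proofs of Theorems 3 and 4

### D.1 A perturbed step of FP

Fix a belief $\mu$ and let $b=\mathrm{BR}(\mu)$. Starting from $\Phi_T=0$, define
$$
W_t=V_t+\rho*\big(f_{t+1}(\cdot,\mu_{t+1})+\Phi_{t+1}\big),\qquad \Phi_t(x)=\min_a\Big\{\frac{|a|^2}{2h}+W_t(x+a)\Big\}.
$$
The minimum is attained at $b(t,x)$. Let $A_t(x,a)\ge0$ be the excess of the expression in braces over its minimum. Telescoping gives
$$
\mathcal R(\pi,\mu)=\sum_t\mathbb E_\pi A_t(x_t,a_t).
$$
We have $\operatorname{Lip}\Phi_t\le\operatorname{Lip}W_t$. Comparing $b$ with $(1-\varepsilon)b$ gives $|b(t,x)|\le h\operatorname{Lip}W_t$. So all best responses are bounded by a constant $\bar a$ independent of $\mu$.

**Lemma 5.** *Let Assumption 2 hold, and let (1) hold for a norm that dominates $\max_t\|\mu_t\|_1$. Suppose that, for some $\lambda>0$ and all $\pi,\mu$,*
$$
\mathcal R(\pi,\mu)\ge\lambda\|\mu^\pi-\mu^{\mathrm{BR}(\mu)}\|^2. \tag{11}
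$$
*Put $M=L/(2\lambda)$. Then*
$$
\sqrt{\mathcal R(\pi,\mu')}\le\sqrt{\mathcal R(\pi,\mu)}+\sqrt\lambda\,M\|\mu'-\mu\|. \tag{12}
$$
*Next, let $g=\mathcal E(\pi)$ and $\|G-\mu^\pi\|\le\kappa\sqrt{g/\lambda}$. Let $\pi_+$ mix the state-action laws of $\pi$ and $\mathrm{BR}(G)$ with weights $1-\alpha$ and $\alpha$. Then*
$$
\mathcal E(\pi_+)\le\Big[1-\alpha+\alpha M^2\kappa(2+\kappa+2M\kappa)+\alpha^2M^2(1+M\kappa)^2\Big]g. \tag{13}
$$

*Proof.* Let $b,b'$ be the best responses to $\mu,\mu'$. We have
$$
\mathcal R(\pi,\mu')=\mathcal R(\pi,\mu)-\mathcal R(b',\mu)+\langle f(\mu')-f(\mu),\mu^\pi-\mu^{b'}\rangle .
$$
Insert $\mu^b$ in the last term, apply (1) and (11), and maximize over $\|\mu^b-\mu^{b'}\|$. This gives
$$
\mathcal R(\pi,\mu')\le\mathcal R(\pi,\mu)+\langle f(\mu')-f(\mu),\mu^\pi-\mu^b\rangle+\lambda M^2\|\mu'-\mu\|^2. \tag{14}
$$
Bounding the middle term by (1) and (11) proves (12). Applying (11) to both terms of
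$$
\mathcal R(b',\mu)+\mathcal R(b,\mu')=\langle f(\mu)-f(\mu'),\mu^{b'}-\mu^b\rangle
$$
gives $\|\mu^b-\mu^{b'}\|\le M\|\mu-\mu'\|$.

Now take $\mu=\mu^\pi$ and $b'=\mathrm{BR}(G)$. Put $e=\|G-\mu\|$ and $\nu=\mu^{b'}-\mu$. Then
$$
\mu^{\pi_+}=\mu+\alpha\nu,\qquad \|\nu\|\le\sqrt{g/\lambda}+Me .
$$
By (12), $\mathcal R(\pi_+,\mu)\le(1-\alpha)g+\alpha\lambda M^2e^2$. Apply (14) to $\pi_+$ with $\mu'=\mu^{\pi_+}$, and write
$$
\mu^{\pi_+}-\mu^b=-(1-\alpha)\nu+(\mu^{b'}-\mu^b).
$$
By monotonicity, the first summand contributes a nonpositive term. Hence
$$
\mathcal E(\pi_+)\le(1-\alpha)g+\alpha\lambda M^2e^2+2\alpha\lambda M^2e\|\nu\|+\alpha^2\lambda M^2\|\nu\|^2,
$$
which implies (13). ∎

Below, $g_k=\mathcal E(\bar\pi_k)$. By (12), $g_1\le\lambda M^2\|\mu^{b_1}-G_0\|^2$, which is bounded uniformly in $G_0$.

### D.2 Proof of Theorem 3

In continuous time, the conditional mean of the drift suffices to reproduce the marginals (Gyöngy, 1986). We prove a quantitative discrete analogue whose error is controlled by the exploitability.

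Use the norm $\max_t\|\mu_t\|_1$. Here $\bar a=h\ell$. Put $r=\bar a/\sigma=\ell\sqrt h/\sigma_0$, and take $h_0$ small enough that $r\le1/2$.

*Quadratic growth.* Each $W_t$ is the convolution of $\rho$ with an $\ell$-Lipschitz function. Gaussian integration by parts gives $\|D^2W_t\|\le\ell/\sigma=r/h$. Therefore
$$
\frac{|a-b(t,x)|^2}{4h}\le A_t(x,a)\le\frac{|a-b(t,x)|^2}{h}. \tag{15}
$$
Let $\mathbb P^\pi$ be the law of the state path under $\pi$. The chain rule and the convexity of relative entropy give
$$
\mathrm{KL}(\mathbb P^\pi\|\mathbb P^b)\le\sum_t\frac{\mathbb E_\pi|a_t-b(t,x_t)|^2}{2\sigma^2}\le\frac2{\sigma_0^2}\mathcal R(\pi,\mu).
$$
Pinsker's inequality yields (11) with $\lambda=\sigma_0^2/4$.

*The Gaussian error.* Take $\mu=\mu^{\bar\pi_k}$ and fix $(t,x)$. Let $a,a'$ be independent draws from $\bar\pi_k(\cdot|t,x)$. Write $m=\mathbb Ea$ and $v=\mathbb E|a-m|^2\le\bar a^2$.

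Let $\bar K$ and $\hat K$ be the laws of the next state under $\bar\pi_k$ and $\hat\pi_k$, and let $K_0=\mathcal N(x+m,\sigma^2I)$. By moment matching, $\hat K$ minimizes $\mathrm{KL}(\bar K\|\cdot)$ over the Gaussian family, full or diagonal. This family contains $K_0$. The standard formula for the $\chi^2$ divergence of a Gaussian mixture gives
$$
\mathrm{KL}(\bar K\|\hat K)\le\chi^2(\bar K\|K_0)=\mathbb E\exp\frac{(a-m)\cdot(a'-m)}{\sigma^2}-1\le\frac{v^2}{\sigma^4}\le\frac{r^2v}{\sigma^2}.
$$
Here we used $e^y\le1+y+y^2$ for $|y|\le1$. The exponent has mean zero and absolute value at most $4r^2\le1$.

Let $S_t(x)=\mathbb E|a-b(t,x)|^2\ge v$. The chain rule and (15) give
$$
\mathrm{KL}(\mathbb P^{\bar\pi_k}\|\mathbb P^{\hat\pi_k})\le\frac{r^2}{\sigma^2}\sum_t\mathbb E_{\bar\pi_k}S_t(x_t)\le\frac{r^2g_k}{\lambda}. \tag{16}
$$
By Pinsker's inequality, (13) applies with $\kappa=\sqrt2\,r$ and $\alpha=1/(k+1)$. Thus
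$$
g_{k+1}\le\Big(1-\frac{1-C\sqrt h}{k+1}+\frac C{(k+1)^2}\Big)g_k,
$$
and $g_k\le Ck^{-1+C\sqrt h}$.

*The returned policy.* The function $S_t$ is the same under $\bar\pi_k$ and $\hat\pi_k$. The path functional $\Xi=h^{-1}\sum_tS_t(x_t)$ lies in $[0,4\tau\ell^2]$. For two densities we have $\hat p\le2\bar p+2(\sqrt{\hat p}-\sqrt{\bar p})^2$ and $\int(\sqrt{\hat p}-\sqrt{\bar p})^2\le\mathrm{KL}(\bar p\|\hat p)$. Together with (15) and (16), this gives
$$
\mathcal R(\hat\pi_k,\mu)\le\mathbb E_{\hat\pi_k}\Xi\le2\,\mathbb E_{\bar\pi_k}\Xi+8\tau\ell^2r^2g_k/\lambda\le Cg_k .
$$
Since $\|\mu^{\hat\pi_k}-\mu\|^2\le2r^2g_k/\lambda$, inequality (12) gives $\mathcal E(\hat\pi_k)\le Cg_k$. ∎

### D.3 Proof of Theorem 4

Use the norm of Assumption 1. Best responses may now jump, so (15) can fail. We replace it by an integrated inequality. Error bounds of this type are known in quadratic optimal transport; see Cazelles et al. (2026) and the work of Mérigot discussed there. We prove the version we need.

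*Quadratic growth.* Fix $t$ and put $Y(x)=x+b(t,x)$. Optimality of $Y(x')$ at $x'$, together with the option of aiming at $Y(x')$ from $x$, gives
$$
hA_t(x,a)\ge(x'-x)\cdot\big(x+a-Y(x')\big).
$$
Take $x'=x\pm\delta e_i$, where $e_i$ is a coordinate vector. Apply the inequality to $a$ and to $b(t,x)$. We obtain
$$
|a_i-b_i(t,x)|\le Y_i(x+\delta e_i)-Y_i(x-\delta e_i)+hA_t(x,a)/\delta ,
$$
where the subscript $i$ denotes a coordinate.

The densities $\mu_t^\pi$ have uniformly bounded variation, by Assumption 1 for $t=0$ and by convolution with $\rho$ for $t\ge1$. Hence
$$
\int\big[Y_i(x+\delta e_i)-Y_i(x-\delta e_i)\big]\mu_t^\pi(x)\,dx\le2\delta+\bar a\,\|\mu_t^\pi(\cdot-\delta e_i)-\mu_t^\pi(\cdot+\delta e_i)\|_1\le C\delta .
$$
Optimizing over $\delta>0$ gives
$$
\Gamma_t(\pi):=\mathbb E_\pi|a_t-b(t,x_t)|\le C\sqrt{\mathcal R(\pi,\mu)}. \tag{17}
$$
Both $\rho$ and $\nabla\rho$ belong to $L^1\cap L^\infty$. Comparing one transition under $\pi$ and $b$, we get
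$$
\|\mu^\pi_{t+1}-\mu^b_{t+1}\|_1+\|\mu^\pi_{t+1}-\mu^b_{t+1}\|_\infty\le C\big(\Gamma_t(\pi)+\|\mu_t^\pi-\mu_t^b\|_1\big). \tag{18}
$$
Induction on $t$ proves (11).

*The buffer.* In Algo. 2, inequality (13) applies with $\kappa=0$ and
$$
\alpha=\frac{(k+1)^n}{\sum_{i\le k+1}i^n}=\frac{n+1}k+O(k^{-2}).
$$
Therefore $g_k\le Ck^{-(n+1)}$.

*The returned policy.* Take $\mu=\mu^{\bar\pi_k}$ and $\hat\mu=\mu^{\hat\pi_k}$, and define $S_t\le4\bar a^2$ as in D.2. By (17),
$$
\int S_t\,\mu_t\le2\bar a\,\Gamma_t(\bar\pi_k)\le C\sqrt{g_k}.
$$
The Gaussian fit preserves $S_t$, so
$$
\Gamma_t(\hat\pi_k)\le\int\sqrt{S_t}\,\hat\mu_t\le Cg_k^{1/4}+2\bar a\|\hat\mu_t-\mu_t\|_1 .
$$
Combine this with (18) and $\|\mu-\mu^b\|\le C\sqrt{g_k}$. Since $g_k$ is bounded, induction on $t$ gives
$$
\|\hat\mu-\mu\|+\sum_t\int\sqrt{S_t}\,\hat\mu_t\le Cg_k^{1/4}.
$$
Finally, $A_t(x,a)\le C(|a-b|+|a-b|^2)$ because $W_t$ is Lipschitz, and $S_t\le2\bar a\sqrt{S_t}$. Hence $\mathcal R(\hat\pi_k,\mu)\le Cg_k^{1/4}$. By (12), $\mathcal E(\hat\pi_k)\le Cg_k^{1/4}$, which proves Theorem 4. ∎
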